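# ON THE BEST BREAKDOWN RATES OF MULTIVARIATE LOCATION AND DISPERSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The breakdown rate compares the maxbias curve of an estimate with that of a baseline as the contamination fraction ε approaches the breakdown point. On the line, the baselines are the median and the SHORTH. We show that they are attained in every dimension by one affine equivariant pair of location and dispersion estimates, which does not require knowledge of ε, the scatter matrix or the radial distribution. At every unimodal elliptical model with unbounded support, the location, explosion and implosion curves of this pair equal the univariate baselines on an interval [ε₀, 1/2). The interval given by our proof is very short, but it depends only on the univariate marginal of the model. On it, the location estimate is exactly minimax among translation equivariant estimates. Both dispersion curves are optimal among estimates that are Fisher consistent at all unimodal elliptical models. We also show that the location result can fail for small ε, and that it fails near 1/2 for total variation neighborhoods. No efficient algorithm is claimed.

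## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^p$ whose distribution $G$ belongs to

$$V_\epsilon(P)=\{(1-\epsilon)P+\epsilon H:\ H\text{ any distribution}\},\qquad 0\le\epsilon<1/2,$$

where $P$ is elliptical. The maxbias curve of a functional records its largest error over $V_\epsilon(P)$ as a function of $\epsilon$. Berrendero, Romo and Zamar (1995) observed that curves with a common breakdown point may explode at very different speeds. Following earlier work of Mazzi, they measured this speed by the *breakdown rate* (BR), the limiting ratio between the curve and a baseline. Their baselines for location and dispersion are the median and the SHORTH. They found, for instance, that the MAD has explosion rate 2, and they traced the deficiency of location M-estimates to the estimation of the unknown dispersion.

For $p\ge2$ a whole scatter matrix is unknown, and the bias is measured in the metric of that matrix. Affine equivariant estimates with breakdown point 1/2 have been available since Stahel (1981), Donoho (1982) and Rousseeuw (1985). A maximal breakdown point, however, leaves much room for improvement.

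**Example 1.** The projection median minimizes

$$O(y)=\sup_{|u|=1}\frac{|u'y-\operatorname{med}(u'X)|}{\operatorname{MAD}(u'X)}.$$

Its maxbias does not grow with $p$, and for small $\epsilon$ it is about twice that of the median (Adrover and Yohai, 2002; Zuo, Cui and Young, 2004). Now take $p\ge2$ and $\epsilon$ close to 1/2. Let $b=\Phi^{-1}[1/(2(1-\epsilon))]$ be the maxbias of the median, and contaminate $N(0,I)$ with a point mass at $z$, where $|z|=b/[3(1-2\epsilon)]$.

If $|u'z|\le b$, the projected median is $u'z$. Otherwise it is $\pm b$, and the MAD is at least $\min\{|u'z|-b,\,2b\}$. Hence $O(z)\le1/[6(1-2\epsilon)]$. If $|y|\le|z|/2$, some unit vector satisfies $u'z=1$ and $u'y\le1/2$. In that direction the median is 1 and the MAD is less than $3(1-2\epsilon)$, so $O(y)>O(z)$. The bias therefore exceeds $b/[6(1-2\epsilon)]$, and the breakdown rate is infinite.

In this paper we determine the best breakdown rates that an affine equivariant estimate can have. They equal one for location, explosion and implosion, and a single pair of estimates attains all three at every unimodal elliptical model with unbounded support. (For dispersion, "best" refers to estimates that are Fisher consistent on the whole unimodal elliptical class.) In fact the curves *coincide* with the baselines on an interval ending at 1/2. On that interval, Huber's (1964) minimax theorem holds in every dimension with unknown scatter and unknown radial distribution.

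The closest earlier results are of three kinds. First, He and Simpson (1993) gave a general two-point lower bound for the maxbias. Minimum distance functionals come within a factor of two of such bounds when the metric is known (see also Donoho and Liu, 1988). Zhu, Jiao and Steinhardt (2020) obtained a result of this type up to $\epsilon=1/2$, with an estimate that needs a tail bound in a known norm and is not affine equivariant. Second, Chen, Sridharan and Steurer (2024) obtained the optimal order of explosion for a normal mean with known covariance, by an algorithm with running time guarantees. Third, exact curves are known for particular equivariant estimates. Besides the projection median, these include Tukey's median (Chen and Tyler, 2002) and the deepest scatter matrix with known center (Adrover and Ruiz, 2025), both of which break down at 1/3. We know of no earlier affine equivariant multivariate location estimate shown to have even a finite breakdown rate.

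Section 2 defines the estimates and states the intersection theorem on which they rest. Section 3 gives their maxbias, finite sample and efficiency properties. Section 4 shows that two restrictions cannot be removed, and Section 5 lists some open questions. All proofs are in the Appendix.

## 2. A class of multivariate location and dispersion estimates

### 2.1 The model and the baselines

From now on $p\ge2$, and $\mathcal P$ is the class of distributions satisfying the following assumption.

**Assumption 1.** *$P$ is the distribution of $\theta_P+\Sigma_P^{1/2}Z$, where $\Sigma_P$ is positive definite and $Z$ has a density which is a nonincreasing function of $|z|$.*

No moments are required. Let $F_P$ be the distribution function of $Z_1$. We fix the size of $\Sigma_P$ by $F_P(1)=3/4$, so that $\sigma_P(v)=(v'\Sigma_Pv)^{1/2}$ is the MAD of $v'X$. Put $\|t\|_P=(t'\Sigma_P^{-1}t)^{1/2}$. The maxbias curves of a location functional $T$ and a dispersion matrix functional $S$ are

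$$B_T(\epsilon)=\sup_G\|T(G)-\theta_P\|_P,$$

$$B_S^+(\epsilon)=\sup_{G,v}\frac{(v'S(G)v)^{1/2}}{\sigma_P(v)},\qquad B_S^-(\epsilon)=\inf_{G,v}\frac{(v'S(G)v)^{1/2}}{\sigma_P(v)},$$

where $G\in V_\epsilon(P)$ and $v\ne0$. The baselines are the curves of the univariate median and SHORTH at $F_P$ (Huber, 1964; Martin and Zamar, 1993):

$$B_0(\epsilon)=F_P^{-1}\!\left[\frac1{2(1-\epsilon)}\right],\quad B_0^+(\epsilon)=F_P^{-1}\!\left[\frac{3-2\epsilon}{4(1-\epsilon)}\right],\quad B_0^-(\epsilon)=F_P^{-1}\!\left[\frac{3-4\epsilon}{4(1-\epsilon)}\right].$$

The rates $BR(T)$, $BR^+(S)$ and $BR^-(S)$ are the limits of $B_T/B_0$, $B_S^+/B_0^+$ and $B_S^-/B_0^-$ as $\epsilon\uparrow1/2$.

### 2.2 The estimates

Let $\mathcal A_k$ be the class of sets whose indicator is a function of the signs $(-,0,+)$ of at most $k$ affine functions. A pair $(P,\epsilon)\in\mathcal P\times[0,1/2)$ is a *candidate* for $G$ if, for some $r\ge0$,

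$$G(A)\ge(1-\epsilon+4r)P(A)-r\qquad\text{for all }A\in\mathcal A_{10}.\tag{1}$$

If $G\in V_\epsilon(P)$, this holds with $r=0$. Positive values of $r$ allow for sampling error. Notice that (1) implies

$$G(A)\ge(1-\epsilon)P(A)\qquad\text{if }A\in\mathcal A_{10}\text{ and }P(A)\ge1/4.\tag{2}$$

For a constant $M$, let $m_P=MF_P^{-1}(1-1/M)$ and define the radii

$$\begin{aligned}R_P(\epsilon)&=\max\{B_0(\epsilon),m_P\},\qquad R_P^+(\epsilon)=\max\{B_0^+(\epsilon),m_P\},\\ R_P^-(\epsilon)&=\min\{B_0^-(\epsilon),F_P^{-1}(1/2+1/M)\}.\end{aligned}$$

Let $K(G)$ be the set of pairs $(t,W)$, with $t\in\mathbb R^p$ and $W$ positive definite, such that

$$\|t-\theta_P\|_P\le R_P(\epsilon),\qquad R_P^-(\epsilon)^2\,\Sigma_P\preceq W\preceq R_P^+(\epsilon)^2\,\Sigma_P\tag{3}$$

for *every* candidate $(P,\epsilon)$. Our main result is that these requirements never conflict.

**Theorem 1.** *There is an absolute constant $M$ such that $K(G)$ is nonempty for every $p\ge2$ and every distribution $G$ on $\mathbb R^p$.*

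Pairwise compatibility of the location constraints is just Huber's argument. The difficulty is that pairwise intersecting ellipsoids need not have a common point. Likewise, matrices that are pairwise ordered need not admit a matrix between them.

The proof attaches to each candidate a *surplus*, which measures the mass of $G$ that it leaves unexplained. A reflection argument shows that the surpluses of two overlapping candidates add up to at least a constant times the distance between their centers and shapes. A candidate can therefore use its surplus to adopt the center and shape of an overlapping candidate with smaller surplus. Since at most two candidates can be mutually separated, only two centers and two shapes remain. For these, pairwise compatibility is enough.

We fix $M\ge10^5$ as in the proof. If $G$ has a candidate, then $K(G)$ is compact and convex. Let $(T_0,S_0)$ be any affine equivariant preliminary functional, with an affine invariant domain, and set

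$$(T,S)(G)=\begin{cases}(T_0,S_0)(G)&\text{if this pair is defined and lies in }K(G),\\ \text{the centroid of }K(G)&\text{otherwise.}\end{cases}\tag{4}$$

The centroid is taken in the affine hull of $K(G)$. Thus $(T,S)$ is defined wherever $(T_0,S_0)$ is, and at every $G$ with a candidate. It is affine equivariant because $\mathcal P$ and $\mathcal A_{10}$ are affine invariant. The estimates are the values of (4) at the empirical distribution $G_n$.

## 3. Breakdown rates of the estimates

### 3.1 Exact maxbias curves

A functional is *Fisher consistent on $\mathcal P$* if it returns the corresponding parameter, $\theta_P$ or $\Sigma_P$, at every $P\in\mathcal P$. Define

$$\epsilon_P=1-\frac1{2F_P(m_P)}.$$

This number depends only on $F_P$. It is smaller than 1/2 whenever $P$ has unbounded support.

**Theorem 2.** *Let $(T,S)$ be given by (4), and let $P$ satisfy Assumption 1.*

*(a) For all $\epsilon<1/2$, $B_T(\epsilon)\le R_P(\epsilon)$, $B_S^+(\epsilon)\le R_P^+(\epsilon)$ and $B_S^-(\epsilon)\ge R_P^-(\epsilon)$.*

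*(b) For $\epsilon_P\le\epsilon<1/2$,*

$$B_T(\epsilon)=B_0(\epsilon)=\min_{T'}B_{T'}(\epsilon),$$

*where $T'$ ranges over all translation equivariant functionals.*

*(c) If $(T_0,S_0)$ is Fisher consistent on $\mathcal P$, so is $(T,S)$. In that case, for $\epsilon_P\le\epsilon<1/2$,*

$$B_S^+(\epsilon)=B_0^+(\epsilon)=\min_{S'}B_{S'}^+(\epsilon),\qquad B_S^-(\epsilon)=B_0^-(\epsilon)=\max_{S'}B_{S'}^-(\epsilon),$$

*where $S'$ ranges over all functionals that are Fisher consistent on $\mathcal P$.*

*In particular, with such a preliminary functional, $BR(T)=BR^+(S)=BR^-(S)=1$ at every $P\in\mathcal P$ with unbounded support.*

REMARK 1. The competitors in (b) may use the true $\Sigma_P$, $F_P$ and $\epsilon$. Near the breakdown point this knowledge brings no advantage. At the normal model the optimal bias, in standard deviations, is asymptotic to $[2\log(1/(1-2\epsilon))]^{1/2}$. The bias in Example 1 is larger by a factor of order at least $1/(1-2\epsilon)$.

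The threshold can be chosen uniformly over a class that contains the normal and all Student distributions.

**Corollary 1.** *There is an absolute $\epsilon_0<1/2$ such that $\epsilon_P\le\epsilon_0$, in every dimension, whenever $Z$ is a scale mixture of $N(0,I)$ distributions.*

The bounds also hold in samples whose size is linear in the dimension.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Suppose that $P\in\mathcal P$, that the sample is drawn from $G\in V_\epsilon(P)$, and that $\epsilon_n=\epsilon+C[(p+x)/n]^{1/2}<1/2$ for some $x>0$. Then, on an event of probability at least $1-e^{-x}$, the pair $(T,S)(G_n)$ satisfies (3) with $\epsilon_n$ in place of $\epsilon$.*

### 3.2 Breakdown rate and efficiency

Berrendero, Romo and Zamar (1995) proposed adding a bound on the breakdown rate to Hampel's problem of maximizing efficiency under a bound on the sensitivity. If we are not confined to M-estimates, this extra constraint costs nothing at models satisfying the next assumption. They include the normal and the Cauchy.

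**Assumption 2.** $F_P^{-1}(0.9)\le100\,F_P^{-1}(0.6)$.

**Theorem 3.** *Let $P$ satisfy Assumptions 1 and 2.*

*(a) If $(T_0,S_0)(G_n)\to(\theta_P,\Sigma_P)$ in probability under $P$, then $(T,S)(G_n)=(T_0,S_0)(G_n)$ on events whose probability under $P$ tends to one.*

*(b) If $(T_0,S_0)(G)\to(\theta_P,\Sigma_P)$ uniformly over $G\in V_\epsilon(P)$ as $\epsilon\to0$, then $(T,S)=(T_0,S_0)$ on $V_\epsilon(P)$ for all small $\epsilon$.*

Thus (4) keeps the limiting distribution of the preliminary estimate in case (a), and its influence function and sensitivity in case (b). For example, the sample mean and the suitably scaled sample covariance lead to estimates that are fully efficient at the normal model and satisfy Theorem 2(a) and (b).

## 4. Two cases in which the baseline is not attainable

On the line, the median is minimax for every $\epsilon$. It is also minimax over total variation neighborhoods, where its maxbias at $N(0,1)$ is $\Phi^{-1}(1/2+\epsilon)$. Theorem 2(b) cannot be extended in either direction.

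**Theorem 4.** *(a) For $p=2$ there is a $P\in\mathcal P$ with a positive density such that every affine equivariant location functional satisfies*

$$\liminf_{\epsilon\downarrow0}B_T(\epsilon)/B_0(\epsilon)>1.05.$$

*(b) There is an absolute $\lambda>1$ such that, for all $p\ge2$, every affine equivariant location functional satisfies*

$$\liminf_{\epsilon\uparrow1/2}\frac{\sup\{|T(G)|:\ d_{TV}(G,N(0,I))\le\epsilon\}}{\Phi^{-1}(1/2+\epsilon)}\ge\lambda.$$

By part (b), whether the univariate rate survives an unknown covariance matrix depends on the type of contamination. It survives when outliers are added, but not when good observations may also be deleted.

## 5. Concluding remarks

We have not tried to optimize $M$. The value given by the proof is very large, so $\epsilon_P$ is extremely close to 1/2. This does not affect the breakdown rates, but Theorem 2(a) is not numerically useful at moderate $\epsilon$. Theorem 4(a) shows that some threshold is needed in general. Whether one is needed at the normal model is a question we leave open.

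Also, (4) involves infinitely many constraints, and we give no algorithm for it. Finally, it would be interesting to find the best constant in Theorem 4(b).

## Appendix. Proofs

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. They do not depend on $M$ or on the constant $N$ introduced below. Write

$$q_P^-=F_P^{-1}(0.51),\qquad q_P^+=F_P^{-1}(0.99).$$

The density $f_P$ of $F_P$ is symmetric and unimodal. Hence $F_P$ is concave on $[0,\infty)$ and strictly increasing where $0<F_P<1$. Among intervals of a given length, the centered one has the largest probability. Since $f_P(y)\le1/(2|y|)$, any rescaled variable $Y$ with this distribution satisfies

$$\Pr(|Y-z|\le t)\le\frac t{|z|-t},\qquad 0\le t<|z|.\tag{5}$$

For $M\ge100$, monotonicity and concavity give

$$m_P\ge Mq_P^+,\qquad R_P^-(\epsilon)\le100\,q_P^-/M.\tag{6}$$

We call $P,Q\in\mathcal P$ *linked* if no $A\in\mathcal A_4$ has $P(A)\ge0.9$ and $Q(A)\le0.1$. This relation is reflexive and symmetric. Let $\kappa\ge1$ be such that $\kappa^2$ is the ratio of the extreme eigenvalues of $\Sigma_P^{-1}\Sigma_Q$.

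**Lemma 1.** *(a) Among any three candidates for $G$, two are linked.*

*(b) If $P$ and $Q$ are linked, then $\|\theta_Q-\theta_P\|_P\le11q_P^+$ and $\kappa\le L:=10^5$.*

**Proof:** (a) Otherwise there are sets $A_{ij}\in\mathcal A_4$ with $A_{ji}=A_{ij}^c$ and $P_i(A_{ij})\ge0.9$. The three sets $\bigcap_{j\ne i}A_{ij}\in\mathcal A_8$ are disjoint. By (2), each has $G$-probability greater than 0.4, which is impossible.

(b) Take $\theta_P=0$, $\Sigma_P=I$ and $\theta_Q=du$ with $|u|=1$. The slab $\{|u'x|\le q_P^+\}$ has $P$-probability 0.98. If $d\ge11q_P^+$, its $Q$-probability is at most 0.1 by (5). This proves the first bound.

Suppose now that $\kappa>L$. Choose coordinates in which both matrices are diagonal and

$$\sigma_P(e_1)/\sigma_P(e_2)=\sigma_Q(e_2)/\sigma_Q(e_1)=\sqrt\kappa.$$

Let $a,b$ be the first two coordinates of $\theta_Q-\theta_P$. Exchanging $(P,x_1)$ with $(Q,x_2)$ if necessary, and translating, we may assume $|b|\le|a|$ and $\theta_P=0$. The cones

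$$\Gamma_P=\{|x_2|\le|x_1|/22\},\qquad\Gamma_Q=\{|x_1-a|\le|x_2-b|/22\}$$

satisfy $P(\Gamma_P)=Q(\Gamma_Q)=(2/\pi)\arctan(\sqrt\kappa/22)\ge0.95$. On their intersection,

$$|x_1-a|\le|a|/22+(|a|+|x_1-a|)/22^2,$$

that is, $|x_1-a|\le|a|/21$. This event has $P$-probability at most 0.05, by (5) if $a\neq0$ and trivially if $a=0$. Hence $P(\Gamma_Q)\le0.1$, so $P$ and $Q$ are not linked. ∎

For a linked pair we will use *standard coordinates*, in which

$$\theta_P=0,\qquad\Sigma_P=I,\qquad\theta_Q=h,\qquad I\preceq\Sigma_Q\preceq\kappa^2I.$$

To obtain the last relation we drop the convention $F_Q(1)=3/4$ and move a scalar factor from $\Sigma_Q$ into $F_Q$. The quantiles and radii of $Q$ are rescaled accordingly, so the constraints (3) are unchanged. Lemma 1(b), with $P$ and $Q$ exchanged, gives $|h|\le11Lq_Q^+$. We measure the discrepancy between the two distributions by

$$\eta=\kappa-1+|h|/q_Q^+.$$

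Given $N\ge1$, we call a set *$P$-large* if it is of one of two types:

(i) a closed halfspace or closed slab containing $\{|v'(x-\theta_P)|\le Nq_P^+\sigma_P(v)\}$ for some $v\ne0$;

(ii) the complement of a slab $\{|v'x-z|\le t\}$ with $v\ne0$, $z$ arbitrary and $t\le q_P^-\sigma_P(v)/N$.

These sets belong to $\mathcal A_2$, have $P$-probability at least 0.98, and are not affected by the rescaling above.

**Lemma 2.** *There is an absolute $N$ with the following property. Let $P$ and $Q$ be linked, let $A$ be $P$-large and let $A'$ be $Q$-large. Then there are sets $D_+,D_-\subset A\cap A'$ such that*

$$P(D_+)=P(D_-),\qquad Q(D_+)-Q(D_-)\ge c\eta,$$

*and $D_+$, $D_-$, $A\setminus D_+$ and $A'\setminus D_-$ belong to $\mathcal A_{10}$.*

**Proof:** Use standard coordinates and write $h=|h|u$ with $|u|=1$. Let $e,e'$ be orthonormal eigenvectors of $\Sigma_Q$ with eigenvalues 1 and $\kappa^2$.

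*Step 1: reduction of the dimension.* Project orthogonally onto the span of $u,e,e'$ and the normals of $A$ and $A'$. Its dimension $k$ lies between 2 and 5. We work in this subspace and identify its subsets with their preimages.

The projection of $P$ is spherical. Marginals of radially nonincreasing densities are radially nonincreasing, and hence are mixtures of uniform densities on balls. The projection of $Q$ is therefore the distribution of $h+\rho\Sigma^{1/2}U$, where $U$ is uniform on the unit ball of $\mathbb R^k$ and $\rho>0$ is independent of $U$. The compression $\Sigma$ of $\Sigma_Q$ satisfies $I\preceq\Sigma\preceq\kappa^2I$, $\Sigma e=e$ and $\Sigma e'=\kappa^2e'$. Put $\|x\|^2=x'\Sigma^{-1}x$.

*Step 2: a common range of scales.* We claim that, with probability at least 0.04,

$$\max\{q_P^-,q_Q^-,|h|\}\le C\rho\qquad\text{and}\qquad\rho\le C\min\{q_P^+,q_Q^+\}.\tag{7}$$

Let $t_0=\max\{q_P^-,|h|/51\}$. By unimodality and (5), the set

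$$\{|u'x|\le q_P^+,\ |u'(x-h)|>t_0\}\in\mathcal A_4$$

has $P$-probability at least 0.96. Its $Q$-probability therefore exceeds 0.1. On this set $|u'(x-h)|\le12q_P^+$, by Lemma 1(b).

Under $Q$ we can write $u'(x-h)=s\rho U_1$, where $1\le s\le L$, $U_1$ is a unit projection of $U$, and $\rho U_1$ has distribution $F_Q$. The event $|\rho U_1|\notin[q_Q^-,q_Q^+]$ has probability 0.04. The event $|U_1|<0.01$ has probability at most 0.02, since the density of $U_1$ is at most one for $k\le5$. Removing these two events leaves probability at least 0.04, on which

$$\max\{t_0/L,q_Q^-\}\le\rho\le100\min\{12q_P^+,q_Q^+\}.$$

This proves the claim.

*Step 3: reflection.* Let $\tau x=x-2(\nu'x)\nu$, with $|\nu|=1$. Define $D=A\cap A'\cap\tau A\cap\tau A'$ and

$$D_+=\{x\in D:\|x-h\|<\|\tau x-h\|\},\qquad D_-=\tau D_+.$$

Clearly $P(D_+)=P(D_-)$. The difference

$$\|\tau x-h\|^2-\|x-h\|^2=4(\nu'x)\left[(\nu'x)\|\nu\|^2-\nu'\Sigma^{-1}(x-h)\right]$$

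is a product of two affine functions, and it changes sign under $\tau$. All four sets in the statement are thus determined by the signs of ten affine functions.

Let $E=\{\|x-h\|\le\rho\}$. Since $D_+\cap\tau E\subset E$ and $D\cap(E\setminus\tau E)\subset D_+$, conditioning on $\rho$ gives

$$Q(D_+)-Q(D_-)=\mathbb E\,\frac{\operatorname{vol}(D\cap(E\setminus\tau E))}{\operatorname{vol}(E)}.\tag{8}$$

The integrand is nonnegative, so it suffices to bound it from below on (7).

*Step 4: the volume bound.* Fix $\rho$ satisfying (7) and divide all lengths by $\rho$. Then $E$ has center $b=h/\rho$, and both $E$ and $\tau E$ lie in a ball of radius $C$ about the origin. For large $N$, each of $A,A'$ either contains this ball or omits only a slab of width at most $C/N$. Hence $D$ covers $E$ except for at most four such slabs. Put

$$\Delta=|b-\tau b|+\|\Sigma-\tau\Sigma\tau\|_{op}.$$

The uniform distributions on $E$ and $\tau E$ have means $b$ and $\tau b$, and covariances $\Sigma/(k+2)$ and $\tau\Sigma\tau/(k+2)$. Their supports are uniformly bounded and have equal volumes, lying between $c$ and $C$. Comparing these moments yields

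$$\operatorname{vol}(E\setminus\tau E)\ge c\Delta.$$

On the other hand, the quadratic functions that define $E$ and $\tau E$ differ by at most $C\Delta$ on $E$. So $E\setminus\tau E$ lies in the shell $1-C\Delta\le\|x-b\|\le1$. In dimensions 2 to 5, a slab of width $t$ covers a fraction at most $C(t/y)^{1/2}$ of a sphere of radius $y$. Integrating over the shell, in the coordinates $\Sigma^{-1/2}(x-b)$, shows that the four slabs remove volume at most $C\Delta N^{-1/2}$. We fix $N$ so large that this is at most half of the lower bound above. The integrand in (8) is then at least $c\Delta$.

For $\nu=u$ we have $\Delta\ge2|h|/\rho\ge c|h|/q_Q^+$. For $\nu=(e-e')/\sqrt2$ the reflection exchanges $e$ and $e'$, so $\Delta\ge\kappa^2-1$. Choose $\nu$ according to the larger of the two terms $|h|/q_Q^+$ and $\kappa-1$. This choice does not depend on $\rho$, and the lemma follows. ∎

With $N$ fixed, define the *surplus* of a candidate by

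$$g(P,\epsilon)=\inf\{G(A)-(1-\epsilon)P(A):\ A\text{ is }P\text{-large}\}.$$

It is nonnegative by (2).

**Lemma 3.** *If $(P,\epsilon')$ and $(Q,\epsilon)$ are linked candidates for $G$, then $g(P,\epsilon')+g(Q,\epsilon)\ge c\eta$.*

**Proof:** Let $r'$ and $r$ be the respective constants in (1), and put $w'=1-\epsilon'+4r'$ and $w=1-\epsilon+4r$. For $A$, $A'$ and $D_\pm$ as in Lemma 2,

$$\begin{aligned}G(A)&\ge w'P(A\setminus D_+)+wQ(D_+)-r'-r,\\ G(A')&\ge wQ(A'\setminus D_-)+w'P(D_-)-r'-r.\end{aligned}$$

Add these inequalities. Since $P(D_+)=P(D_-)$, and since $P(A)$, $Q(A')$ and $w$ exceed 1/2,

$$G(A)+G(A')\ge(1-\epsilon')P(A)+(1-\epsilon)Q(A')+c\eta/2.$$

Taking infima over $A$ and $A'$ completes the proof. ∎

**Proof of Theorem 1:** We may assume that $G$ has a candidate. By compactness, it suffices to satisfy (3) for a finite family of candidates, after multiplying $R$ and $R^+$, and dividing $R^-$, by an arbitrary factor greater than one. For a candidate $(Q,\epsilon)$, the relaxed radii satisfy

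$$(1-\epsilon)\min\{F_Q(R),\ 2F_Q(R^+)-1,\ 2[1-F_Q(R^-)]\}>1/2.\tag{9}$$

*Step 1: two representatives.* Choose a member of the family with least surplus, and let it represent all members linked to it. By Lemma 1(a), the remaining members, if any, are pairwise linked. Let one with least surplus among them represent them all.

Fix a member $(Q,\epsilon)$, let $P$ be the distribution of its representative, and use standard coordinates. The surplus of the representative is at most $g(Q,\epsilon)$, so Lemma 3 gives

$$g(Q,\epsilon)\ge c\eta.\tag{10}$$

*Step 2: change of center and shape.* We show that, for every unit vector $u$ and real $z$, each of the sets

$$\{u'x\le R-|h|\},\qquad\{|u'(x-h)|\le R^+\},\qquad\{|u'x-z|>\kappa R^-\}\tag{11}$$

has $G$-probability greater than 1/2.

Take $M\ge100LN$. If $y\ge m_Q$, then $|h|\le y/4$ and

$$(y-2|h|)/\kappa\ge m_Q/(2L)\ge\max\{Nq_Q^+,\ 2F_Q^{-1}(1-1/M)\}.$$

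Also $\kappa R^-\le q_Q^-/N$, by (6). Since $1\le\sigma_Q(u)\le\kappa$, the three sets in (11) are $Q$-large. Their $Q$-probabilities are at least

$$F_Q((R-2|h|)/\kappa),\qquad2F_Q(R^+/\kappa)-1,\qquad2[1-F_Q(\kappa R^-)].$$

For $x\ge2F_Q^{-1}(1-1/M)$, unimodality gives $xf_Q(x)\le2[1-F_Q(x/2)]\le2/M$. Therefore, for $y\ge m_Q$,

$$F_Q(y)-F_Q\!\left(\frac{y-2|h|}\kappa\right)\le\frac2M\log\frac{\kappa y}{y-2|h|}\le\frac2M\left(\kappa-1+\frac{4|h|}y\right)\le\frac{2\eta}M.$$

By concavity,

$$F_Q(\kappa R^-)-F_Q(R^-)\le(\kappa-1)[F_Q(R^-)-1/2]\le\eta/M.$$

Combining these bounds with (9) and (10), each set $A$ in (11) satisfies

$$G(A)\ge(1-\epsilon)Q(A)+g(Q,\epsilon)>1/2-4\eta/M+c\eta.$$

We now fix $M\ge\max\{100LN,4/c\}$, and the assertion follows.

Let $E_Q$ be the ball of radius $R-|h|$ about the origin, and put $W_Q^+=(R^+)^2I$ and $W_Q^-=(\kappa R^-)^2I$. In the original coordinates, $E_Q$ is an ellipsoid with the center and shape of the representative, and $W_Q^\pm$ are multiples of its scatter matrix. They have the following properties.

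(I) $E_Q\subset\{t:\|t-\theta_Q\|_Q\le R\}$, and every closed halfspace containing $E_Q$ has $G$-probability greater than 1/2.

(II) $W_Q^+\preceq(R^+)^2\Sigma_Q$, and for each $v\ne0$ *some* slab $\{|v'x-z|^2\le v'W_Q^+v\}$ has $G$-probability greater than 1/2.

(III) $W_Q^-\succeq(R^-)^2\Sigma_Q$, and for each $v\ne0$ *every* slab $\{|v'x-z|^2\le v'W_Q^-v\}$ has $G$-probability less than 1/2.

*Step 3: the common point.* Any two ellipsoids $E_Q$ meet. Otherwise they would lie in disjoint closed halfspaces, contrary to (I). They form at most two nested families, so they have a common point $t$.

By (II) and (III), $W_Q^-\preceq W_{Q'}^+$ for all members $Q,Q'$. All these matrices are multiples of at most two positive definite matrices, so they are diagonal in a common system of coordinates. In those coordinates, let $W$ be the entrywise maximum of the $W_Q^-$. Then $W_Q^-\preceq W\preceq W_Q^+$ for every member, and $(t,W)$ satisfies all the relaxed constraints. ∎

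**Proof of Theorem 2:** (a) If $G\in V_\epsilon(P)$, then $(P,\epsilon)$ is a candidate, and $(T,S)(G)\in K(G)$.

For the remaining parts, note that $\epsilon\ge\epsilon_P$ implies $B_0^+(\epsilon)\ge B_0(\epsilon)\ge m_P$. It also implies

$$F_P(B_0^-(\epsilon))-1/2=[1-F_P(B_0(\epsilon))]/2\le1/M.$$

The three radii are then equal to the three baselines.

(b) We use Huber's argument. Take $\Sigma_P=I$, and let $f_\pm$ be the densities of the translates of $P$ by $\pm B_0(\epsilon)e_1$. By Assumption 1,

$$\int\max\{f_+,f_-\}=2F_P(B_0(\epsilon))=1/(1-\epsilon).$$

So $(1-\epsilon)\max\{f_+,f_-\}$ is a density in the neighborhoods of both translates. Any value of $T'$ there is at distance at least $B_0(\epsilon)$ from one of the two centers. Translation equivariance gives $B_{T'}\ge B_0$, and (a) completes the proof.

(c) Let $(Q,\epsilon)$ be a candidate for $G=P\in\mathcal P$. By (2), every closed halfspace containing $\{\|t-\theta_Q\|_Q\le R_Q(\epsilon)\}$ has $P$-probability at least 1/2, and hence contains $\theta_P$. Similarly, both sets

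$$\{|v'(x-\theta_Q)|\le R_Q^+(\epsilon)\sigma_Q(v)\},\qquad\{|v'(x-\theta_P)|>R_Q^-(\epsilon)\sigma_Q(v)\}$$

have $P$-probability at least 1/2. It follows that $R_Q^-(\epsilon)\sigma_Q(v)\le\sigma_P(v)\le R_Q^+(\epsilon)\sigma_Q(v)$. Thus $(\theta_P,\Sigma_P)\in K(P)$, and Fisher consistency is inherited.

For optimality, contaminate $P$ with its dilation by a factor $a$ about $\theta_P$. The mixture belongs to $\mathcal P$. Its scatter matrix is $b^2\Sigma_P$, where

$$(1-\epsilon)F_P(b)+\epsilon F_P(b/a)=3/4.$$

We have $b\to B_0^+(\epsilon)$ as $a\to\infty$, and $b\to B_0^-(\epsilon)$ as $a\to0$. Every Fisher consistent $S'$ therefore has $B_{S'}^+\ge B_0^+$ and $B_{S'}^-\le B_0^-$. Now apply (a). ∎

**Proof of Corollary 1:** Write $Z_1=\xi Y$, with $Y$ standard normal and $\xi>0$ independent of $Y$. Choose $s$ such that $\Pr(\xi>s)\le1/M\le\Pr(\xi\ge s)$, and let $z=\Phi^{-1}(1-1/(2M))$. Then $\Pr(Z_1>sz)\le1/M$, so $m_P\le Msz$. Consequently

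$$1-F_P(m_P)\ge[1-\Phi(Mz)]/M,$$

which is a positive absolute constant. ∎

**Proof of Corollary 2:** The members of $\mathcal A_{10}$ are Boolean combinations of at most twenty halfspaces, so the class has VC dimension at most $Cp$. For a class of VC dimension $d$, the Vapnik–Chervonenkis inequality states that $\sup_A|G_n(A)-G(A)|\le C[(d+x)/n]^{1/2}$ with probability at least $1-e^{-x}$ (Devroye and Lugosi, 2001, Chapters 2–4). On this event, with $r=C[(p+x)/n]^{1/2}$,

$$G_n(A)\ge(1-\epsilon)P(A)-r\qquad\text{for all }A\in\mathcal A_{10}.$$

Thus $(P,\epsilon+4r)$ is a candidate for $G_n$. ∎

**Proof of Theorem 3:** Suppose that $(P,1/4)$ is a candidate for $G$, and let $(Q,\epsilon)$ be any candidate. Since $0.9(3/4+1/2)>1$, inequality (2) shows that $P$ and $Q$ are linked.

The slab $\{|v'(x-\theta_Q)|\le q_Q^+\sigma_Q(v)\}$ has $G$-probability greater than 0.49. If its half-width were at most $F_P^{-1}(0.6)\sigma_P(v)$, its complement would have $G$-probability at least 0.6, which is impossible. Likewise, $\{|v'(x-\theta_P)|\le F_P^{-1}(0.9)\sigma_P(v)\}$ has $G$-probability at least 0.6, so its half-width exceeds $q_Q^-\sigma_Q(v)$. Assumption 2 and $F_P(1)=3/4$ now give

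$$q_Q^+\sigma_Q(v)\ge\sigma_P(v)/100,\qquad q_Q^-\sigma_Q(v)\le100\,\sigma_P(v).$$

The first inequality and Lemma 1(b) show that $\|t-\theta_P\|_P\le1$ implies $\|t-\theta_Q\|_Q\le111q_Q^+$. Using (6) and $M\ge10^5$, we conclude that

$$K(G)\supset\{(t,W):\ \|t-\theta_P\|_P\le1,\ \Sigma_P/4\preceq W\preceq4\Sigma_P\}.$$

This is a fixed neighborhood of $(\theta_P,\Sigma_P)$. The pair $(P,1/4)$ is a candidate for every $G\in V_{1/4}(P)$. Under $P$, it is also a candidate for $G_n$ with probability tending to one, by the preceding proof with $r=1/16$. Both parts follow from (4). ∎

**Proof of Theorem 4:** (a) The ratio $B_T/B_0$ does not depend on the size of $\Sigma_P$, so we take $\Sigma_P=I$. Let $P$ be the mixture of the uniform distribution on the unit disc and $N(0,I)$, with weights $1-\gamma$ and $\gamma$. Let $u_j$ be the unit vectors at angles $2\pi j/3$, for $j=0,1,2$. For small $s>0$, let $P_j$ be the image of $P$ under

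$$x\mapsto x+su_j-\frac s{\sqrt3}(2u_ju_j'-I)x.$$

The image of the disc has area $\pi+O(s^2)$ and radial function $1+s\psi(\alpha-2\pi j/3)+O(s^2)$, where

$$\psi(\alpha)=\cos\alpha-\frac{\cos2\alpha}{\sqrt3}=\text{const}-\frac2{\sqrt3}\left(\cos\alpha-\frac{\sqrt3}4\right)^2.$$

The maximum over $j$ of $\psi(\alpha-2\pi j/3)$ equals $\psi(\alpha)$ on $[0,\pi/6]$ and $\psi(2\pi/3-\alpha)$ on $[\pi/6,\pi/3]$. By symmetry, its integral over the circle is

$$6\int_0^{\pi/6}\psi+6\int_{\pi/3}^{\pi/2}\psi=9-3\sqrt3.$$

The normal components differ by at most $Cs$ in total variation. Hence, for small $s$, the maximum of the three densities has integral at most $1+a_\gamma s$, where $a_\gamma=(9-3\sqrt3)/\pi+C\gamma$.

Choose $s$ so that $1+a_\gamma s=1/(1-\epsilon)$. Then the three neighborhoods $V_\epsilon(P_j)$ have a common member. Every point of the plane is at Euclidean distance at least $s$ from one of the centers $su_j$. Equivariance therefore gives $B_T(\epsilon)\ge s(1-o(1))$.

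On the other hand, $B_0(\epsilon)\sim a_\gamma s/(2f_P(0))$, and $f_P(0)\to2/\pi$ as $\gamma\to0$. The resulting lower bound for the ratio tends to $4/(9-3\sqrt3)>1.051$, so any sufficiently small $\gamma>0$ works.

(b) It suffices to give the construction for $p=2$, since independent standard normal coordinates can be appended. Let $\Sigma_1=\operatorname{diag}(1,a)$ and $\Sigma_2=\operatorname{diag}(a,1)$. Take $a>1$ so close to one that $P_1=N(0,\Sigma_1)$ and $P_2=N(0,\Sigma_2)$ are within total variation distance 1/4.

The ellipses $E_i=\{x'\Sigma_i^{-1}x\le1\}$ both extend to $[(1+a)/2]^{1/2}$ in the direction $(1,1)/\sqrt2$. Their intersection lies in the centered disc of smaller radius $[2a/(1+a)]^{1/2}$. There is thus a large closed disc $E_3$, with center $\mu$ and radius $d$, that misses $E_1\cap E_2$ and whose interior meets the interiors of both $E_1$ and $E_2$. By compactness, for some $\lambda>1$ the three sets still have no common point after each is dilated by $\lambda$ about its center.

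Put $\delta=1/2-\epsilon$, $b=[2\log(1/\delta)]^{1/2}$ and $P_3=N(b\mu,d^2I)$. No point is within Mahalanobis distance $\lambda b$ of all three means. Let $o_{ij}$ be the mass of the measure $\min(P_i,P_j)$, and let $G_{ij}=\min(P_i,P_j)/o_{ij}$. Then $o_{12}\ge3/4$.

There is a fixed $\beta<1$ such that, for $i=1,2$, some point is within Mahalanobis distance $\beta b$ of the means of both $P_i$ and $P_3$. Integrating over a unit disc around this point shows that $o_{i3}/\delta\to\infty$. Consider

$$G=(1/2-\delta)G_{12}+2\delta G_{13}+2\delta G_{23}+(1/2-3\delta)P_3.$$

For small $\delta$ and each $i=1,2,3$, the terms carrying the index $i$ form a measure of mass $1/2+\delta$ that is dominated by $P_i$. Hence $d_{TV}(G,P_i)\le\epsilon$ for all three distributions. By equivariance, the supremum in the statement is at least $\lambda b$. Since $b\sim\Phi^{-1}(1/2+\epsilon)$, the result follows. ∎

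## References

Adrover, J. G. and Ruiz, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

Adrover, J. and Yohai, V. (2002). Projection estimates of multivariate location. *Ann. Statist.* **30**, 1760–1781.

Berrendero, J. R., Romo, J. and Zamar, R. (1995). On the explosion breakdown rate of the maximum bias function of some scale and location estimates. Working Paper 95-18, Universidad Carlos III de Madrid.

Chen, H., Sridharan, D. N. and Steurer, D. (2024). Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.

Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30**, 1737–1759.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Donoho, D. L. (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard University.

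Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16**, 552–586.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21**, 314–337.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Martin, R. D. and Zamar, R. H. (1993). Bias robust estimation of scale. *Ann. Statist.* **21**, 991–1017.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B, 283–297. Reidel, Dordrecht.

Stahel, W. A. (1981). Breakdown of covariance estimators. Research Report 31, ETH Zürich.

Zhu, B., Jiao, J. and Steinhardt, J. (2020). When does the Tukey median work? arXiv:2001.07805.

Zuo, Y., Cui, H. and Young, D. (2004). Influence function and maximum bias of projection depth based estimators. *Ann. Statist.* **32**, 189–218.
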